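\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Tp}{\mathcal T_+}
\newcommand{\Tm}{\mathcal T_-}
\DeclareMathOperator{\lm}{lm}

\title{Worst-Case and Typical Transition Times of\\
Large Stepsize Gradient Descent for Logistic Regression}
\author{Claude}
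\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable logistic regression, gradient descent (GD) with a large constant
stepsize $\eta$ may oscillate before its loss becomes monotone. Recent work
bounds the length of this unstable phase by a power of $\ln\eta$. We sharpen
these bounds in three ways, for $n$ examples with rank $r$ and margin $\gamma$.
First, for fixed $r\ge3$ we lower the coefficient of $(\ln\eta)^{r-2}$ from
$n\gamma^{-2r}$ to $\gamma^{-2\lceil r/2\rceil}$ and prove this optimal, all up
to powers of $\ln(1/\gamma)$. Second, for every $r\ge2$, every
$\gamma<1/\sqrt2$ and large $n$, we show that the worst-case exponent of
$\ln\eta$ is $\min\{r,\lceil\gamma^{-2}\rceil-1\}-2$. Third, we show that slow
stepsizes are rare. On every dataset, the stepsizes in $[1,H]$ whose unstable
phase exceeds $8n/\gamma^2$ steps have logarithmic measure
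$O_{n,\gamma}(\ln\ln H)$. Hence a random constant stepsize, drawn without
looking at the examples, reaches any target loss in $8n/\gamma^2$ steps with
high probability.
\end{abstract}

\section{Introduction}

Gradient descent (GD) with a constant stepsize $\eta>0$ minimizes a function
$L:\mathbb R^d\to\mathbb R$ through the iteration
\begin{equation}
 \bw_{t+1}:=\bw_t-\eta\nabla L(\bw_t).\tag{GD}\label{eq:gd}
\end{equation}
Textbook analyses take $\eta$ small enough that each step lowers the loss.
Neural networks are often trained beyond this range, at the \emph{edge of
stability} \citep{cohen}. A basic model in which such stepsizes provably help
is logistic regression,
\begin{equation}
 L(\bw):=\frac1n\sum_{i=1}^n\ln\big(1+\exp(-y_i\mathbf x_i^\top\bw)\big),
 \qquad \bw_0:=\mathbf 0,\label{eq:loss}
\end{equation}
on linearly separable data $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$.
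\citet{wu} showed that an \emph{unstable phase} of $O(\eta)$ steps is followed
by a \emph{stable phase} in which the loss is monotone and below $1/\eta$. The
length of the unstable phase therefore decides how much a large stepsize gains.

The closest works to ours are \citet{gong} and \citet{wen}. Both bound this
length by a power of $\ln\eta$. The bound of \citet{gong} is explicit, and they
ask whether its exponent is optimal and whether its prefactor can be reduced.
\citet{wen} show that the exponent $\min\{n,d\}-2$ is attained when the margin
is sufficiently small in terms of $n$. Three questions remain. What is the
right prefactor? What is the exponent at a given margin? Can the logarithms be
avoided by a stepsize that is not tailored to the dataset? This paper addresses
all three.

\begin{itemize}[leftmargin=*]
\item \textbf{The leading coefficient.} For data of rank $r\ge3$ and margin
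$\gamma$, the worst-case coefficient of $(\ln\eta)^{r-2}$ is
$\gamma^{-2\lceil r/2\rceil}$, up to powers of $\ln(1/\gamma)$ and factors
depending on $r$. Compared with \citet{gong}, this removes a factor $n$ and
roughly halves the power of $1/\gamma$.
\item \textbf{The exponent at every margin.} The worst-case exponent rises by
one each time $\gamma$ drops below $1/\sqrt3,1/\sqrt4,1/\sqrt5,\ldots$, until
it reaches $r-2$.
\item \textbf{No logarithms for most stepsizes.} Uniformly over datasets, the
unstable phase lasts at most $8n/\gamma^2$ steps for all stepsizes outside a
sparse set. Randomizing $\eta$ thus gives a step complexity independent of the
target loss.
\item \textbf{Proof techniques.} The coefficient comes from a weighted count of
steps, in which the weight of a step is a Gram determinant. The hard instances
are sequences of orthogonal projections run backwards in time. The bound for
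most stepsizes treats $\eta$ as a complex variable.
\end{itemize}

\paragraph{Notation.}
Norms and inner products are Euclidean unless marked, and $\Lambda:=\ln\eta$.
Subscripts on constants and on $O(\cdot)$ list the parameters they may depend
on. The logarithmic measure of $E\subset(0,\infty)$ is
$\lm(E):=\int_E d\eta/\eta$.

\subsection{Related Work}

\paragraph{Constant stepsizes.}
For $d=2$, \citet{crawshaw} bound the transition time independently of $\eta$.
\citet{tyurin} observed that rescaled GD tends to a batch perceptron as
$\eta\to\infty$. Using this limit, \citet{musat} prove a transition time
$O(n/\gamma^2)$ once $\eta$ exceeds a threshold that depends on the dataset.
They also show that for $d\ge3$ the threshold cannot be bounded in terms of $n$
and $\gamma$.

\paragraph{Varying stepsizes.}
Stepsizes that adapt to the loss \citep{zhang} or follow an increasing schedule
\citep{kale} also give fast convergence. Our stepsize stays fixed during the
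run, even when it is drawn at random.

\paragraph{Borrowed tools.}
From \citet{gong} we take the description of a step by a coefficient and a
direction, and the idea that averages over nested time windows form a nearly
obtuse family of bounded size. Our lower bounds follow \citet{wen} in building
a nested orbit backwards, reaching it with one extra example, and ending it
with an increase of the loss. The projections are those of the method of
\citet{kaczmarz}. The complex-analytic input is an inequality of
\citet{beurling}.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{ass}
The signed examples $\bz_i:=y_i\mathbf x_i$, $1\le i\le n$, have norm at most
one and span a space of dimension at most $r$. Some unit vector $\bw_*$
satisfies $\ip{\bz_i}{\bw_*}\ge\gamma>0$ for all $i$.
\end{assumption}

All results concern \eqref{eq:gd} applied to \eqref{eq:loss}. The
\emph{transition time} is
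\[
 \tau=\tau(\eta):=\min\{t\ge0:\ L(\bw_t)\le1/\eta\}.
\]
By \citet[Theorem~1]{wu},
\begin{equation}
 L(\bw_{t+1})\le L(\bw_t)\qquad\text{for all }t\ge\tau.\label{eq:stable}
\end{equation}
For $\gamma\ge1/\sqrt2$ the loss never increases \citep{gong}. For $r\ge2$ and
$\gamma<1/\sqrt2$ put
\[
 \kappa:=\min\{r,\ \lceil\gamma^{-2}\rceil-1\}-2,
\]
and call $\gamma$ \emph{critical} if $\gamma^{-2}$ is an integer not exceeding
$r$.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption~\ref{ass} hold with $r\ge2$ and $\gamma<1/\sqrt2$, and let
$\eta\ge16$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Coefficient.} If $r\ge3$, then
\[
 \tau\le\frac{4n}{\gamma^2}
 +C_r\,\gamma^{-2\lceil r/2\rceil}\ln(e/\gamma)\,\Lambda^{r-2}
 +C_r\,\gamma^{-C_r}\Lambda^{r-3}\ln(n\Lambda).
\]
\item \textbf{Exponent.} If $\gamma$ is not critical, then
$\tau\le4n\gamma^{-2}+C_\gamma\Lambda^{\kappa}$. If $\gamma$ is critical, then
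$\tau\le4n\gamma^{-2}+C_\gamma\Lambda^{\kappa}\ln\Lambda$.
\end{enumerate}
\end{theorem}

Neither the power of $\gamma$ in (i) nor the exponent in (ii) can be improved.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are positive constants $c_r,\gamma_r,c_\gamma,n_\gamma$ such that, in each
case below and for every $\eta\ge\eta_0(n,r,\gamma)$, some dataset obeying
Assumption~\ref{ass} satisfies the stated bound.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Coefficient.} If $r\ge3$, $\gamma\le\gamma_r$ and $n\ge3r+24$,
\[
 \tau\ge c_r\,\gamma^{-2\lceil r/2\rceil}
 \big(\ln(1/\gamma)\big)^{1-\lfloor r/2\rfloor}\Lambda^{r-2}.
\]
\item \textbf{Exponent.} If $r\ge2$, $\gamma<1/\sqrt2$ and $n\ge n_\gamma$, then
$\tau\ge c_\gamma\Lambda^\kappa$.
\end{enumerate}
\end{theorem}

These datasets depend on $\eta$. The next theorem shows that no dataset is hard
for many stepsizes at once. Put
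\[
 T:=\lfloor8n\gamma^{-2}\rfloor,\qquad K:=5nT^2\,3^{nT}.
\]

\begin{theorem}[Most stepsizes]\label{thm:most}
Under Assumption~\ref{ass}, for every $H\ge e$,
\[
 \lm\{\eta\in[1,H]:\ \tau(\eta)>T\}\le K\ln(T\ln H).
\]
\end{theorem}

Section~\ref{sec:analysis} and Appendix~\ref{app:analysis} prove
Theorems~\ref{thm:upper} and~\ref{thm:most}. Appendix~\ref{app:main} proves
Theorem~\ref{thm:lower} and the following corollary.

\begin{corollary}[Complexity with a random constant stepsize]\label{cor}
Let Assumption~\ref{ass} hold, let $0<\epsilon\le1$ and $W\ge1$, and draw
$\ln\eta$ uniformly from $[\ln(1/\epsilon),\ln(1/\epsilon)+W]$. With probability
at least
\[
 1-\frac KW\ln\big(T(W+\ln(1/\epsilon))\big),
\]
we have $L(\bw_t)\le\epsilon$ for all $t\ge8n/\gamma^2$.
\end{corollary}

For every $\epsilon$, the failure probability tends to zero as $W\to\infty$. It
also tends to zero as $\epsilon\to0$ when $\eta$ is log-uniform on
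$[1/\epsilon,1/\epsilon^2]$. Both limits are uniform over datasets with given
$n$ and $\gamma$.

\begin{table}[t]
\centering\small
\caption{Bounds on the transition time for large $\eta$. A tilde hides powers of
$\ln(1/\gamma)$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & Transition time & Setting\\
\midrule
\citet{wu} & $O(\eta/\gamma^2)$ & all data\\
\citet{gong} & $\widetilde O_r(n\gamma^{-2r}\Lambda^{r-2})$ & $r\ge2$\\
\citet{wen} & $\Theta_{n,\gamma}(\Lambda^{\min\{n,d\}-2})$
 & worst case, $\gamma$ small given $n$\\
\citet{musat} & $O(n/\gamma^2)$ & data-dependent threshold on $\eta$\\
\midrule
Theorems \ref{thm:upper}(i), \ref{thm:lower}(i)
 & $\widetilde\Theta_r(\gamma^{-2\lceil r/2\rceil}\Lambda^{r-2})$
 & worst case, $r\ge3$, $\gamma\le\gamma_r$, $n\ge3r+24$\\
Theorems \ref{thm:upper}(ii), \ref{thm:lower}(ii) & $\Lambda^{\kappa+o(1)}$
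 & worst case, $\gamma<1/\sqrt2$, $n\ge n_\gamma$\\
Theorem \ref{thm:most} & at most $8n/\gamma^2$
 & most $\eta$, uniformly over data\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparisons with prior results.}
Table~\ref{tab} summarizes the bounds. We compare with the factorial bound in
Appendix~B.4 of \citet{gong}, which for large $\eta$ is stronger than their main
theorem. For fixed $r$ and small $\gamma$ it has order
$(n+\ln(1/\gamma))\gamma^{-2r}\Lambda^{r-2}$. At $r=4$, for example,
Theorem~\ref{thm:upper}(i) replaces the coefficient $n\gamma^{-8}$ by
$\gamma^{-4}\ln(e/\gamma)$. With its free parameter taken large, their bound has
exponent $\min\{r,\lfloor\gamma^{-2}\rfloor\}-2$. This equals $\kappa$ at
noncritical margins, where our additions are the lower bound and the additive
dependence on $n$. At critical margins we also lower the exponent by one.

With $\eta=1/\epsilon$, the step complexity for loss $\epsilon$ is exactly
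$\tau$, so Theorem~\ref{thm:lower} forces $\Omega(\ln^\kappa(1/\epsilon))$ steps
in the worst case. Corollary~\ref{cor} removes this dependence on $\epsilon$.
Unlike the guarantee of \citet{musat}, it involves no property of the data
beyond $n$ and $\gamma$.

\paragraph{Limitations.}
The constant $K$ is exponential in $n^2/\gamma^2$, so Corollary~\ref{cor} needs
a very wide range of stepsizes. Theorem~\ref{thm:upper}(i) identifies the
leading term as $\eta\to\infty$, and its last term is smaller only when
$\Lambda/\ln(n\Lambda)$ exceeds a power of $1/\gamma$. Our upper and lower
bounds differ by powers of $\ln(1/\gamma)$ in (i), and by $\ln\ln\eta$ at
critical margins in (ii). We do not determine the exponent for $n<n_\gamma$.

\section{Analysis}\label{sec:analysis}

We attach to each step a short chain of earlier steps. Counting chains gives the
exponent at noncritical margins. For almost all steps, the displacements along
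the chain turn out to be nearly orthogonal, and this gives the coefficient.
Theorem~\ref{thm:most} is proved last and uses only Lemma~\ref{lem:basic} from
the earlier parts.

\subsection{Geometry of the updates}

Let $\ell(u):=\ln(1+e^{-u})$ and $q(u):=-\ell'(u)=1/(1+e^u)$. Define
\[
 q_{i,t}:=q(\ip{\bz_i}{\bw_t}),\qquad
 \mu_t:=\frac\eta n\sum_iq_{i,t},\qquad
 \bv_t:=\frac{\sum_iq_{i,t}\bz_i}{\sum_iq_{i,t}}.
\]
Then $\bw_{t+1}=\bw_t+\mu_t\bv_t$, $0<\mu_t<\eta$ and $\mu_0=\eta/2$. For
$s\le t$ put $S(s,t):=\sum_{s\le k<t}\mu_k$, and for $s<t$ put
$\bar\bv(s,t):=(\bw_t-\bw_s)/S(s,t)$. The vectors $\bv_t$ and $\bar\bv(s,t)$ lie
in the convex hull $\mathcal C$ of the $\bz_i$. Each $\bb\in\mathcal C$
satisfies $\gamma\le\ip{\bb}{\bw_*}\le\norm\bb\le1$. In particular,
\[
 \gamma S(s,t)\le\norm{\bw_t-\bw_s}\le S(s,t).
\]
Let $\Tp$ be the set of $t<\tau$ at which all margins $\ip{\bz_i}{\bw_t}$ are
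nonnegative, and let $\Tm$ be the set of the other $t<\tau$.

\begin{lemma}\label{lem:basic}
Let $\eta\ge1$. Then $\mu_t>1/2$ on $\Tp$ and $\mu_t>\eta/(2n)$ on $\Tm$.
Moreover $\tau<\infty$, $S(0,\tau)\le2\eta\gamma^{-2}$ and
$|\Tm|\le4n\gamma^{-2}$. For $s\in\Tp$ and every $t\ge0$, in either order,
\begin{equation}
 \ip{\bw_t-\bw_s}{\bv_t}\le\ln(2\mu_s/\mu_t).\label{eq:jensen}
\end{equation}
\end{lemma}

The statements before \eqref{eq:jensen} are essentially in \citet{gong} and
\citet{wen}. An entropy estimate resembling the case $s=0$ of \eqref{eq:jensen}
appears in \citet{musat}.

\begin{proof}
For $u\ge0$ we have $q(u)\ge e^{-u}/2\ge\ell(u)/2$, so
$\mu_t\ge\eta L(\bw_t)/2>1/2$ on $\Tp$. On $\Tm$ some $q_{i,t}$ exceeds $1/2$.

Convexity gives $q(u)(u-\Lambda)\le\ell(\Lambda)-\ell(u)$. Sum this over the
margins at a step $t<\tau$ and use $\ell(\Lambda)<1/\eta<L(\bw_t)$ to get
$\ip{\bw_t}{\bv_t}<\Lambda\le\eta/2$. Hence
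$\norm{\bw_{t+1}}^2\le\norm{\bw_t}^2+2\eta\mu_t$. As in the perceptron argument
of \citet{novikoff}, $\gamma^2S(0,t)^2\le\norm{\bw_t}^2\le2\eta S(0,t)$ for
$t\le\tau$. With the lower bounds on $\mu_t$, this proves the three claims about
$\tau$, $S(0,\tau)$ and $\Tm$.

Finally, $u=\ln(1-q(u))-\ln q(u)$ and $q_{i,s}\le1/2$, so
$\ip{\bz_i}{\bw_t-\bw_s}\le\ln(2q_{i,s}/q_{i,t})$. Average with weights
proportional to $q_{i,t}$ and apply Jensen's inequality.
\end{proof}

If $\eta<n$, every $t<\tau$ has $\mu_t>\eta/(2n)$, so $\tau\le4n\gamma^{-2}$.
Until Section~\ref{sec:most} we therefore assume $\eta\ge\max\{n,16\}$. Then
$0\in\Tp$, $\mu_t>1/2$ for all $t<\tau$, and
\begin{equation}
 \ip{\bw_t-\bw_s}{\bv_t}\le\ln(4\mu_s)\le\ln(4\eta)
 \qquad(s\in\Tp,\ t<\tau).\label{eq:slack}
\end{equation}

Part (i) of the next lemma is the capacity bound of \citet{gong}. Part (ii)
explains why the power of $1/\gamma$ is halved.

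\begin{lemma}\label{lem:gram}
Let $\bb_1,\ldots,\bb_k$ satisfy $\norm{\bb_i}\le1$,
$\ip{\bb_i}{\bw_*}\ge\gamma$, and $\ip{\bb_i}{\bb_j}\le\delta$ for $i\ne j$,
where $0\le\delta\le\gamma^2/2$.
\begin{enumerate}[label=(\roman*),nosep]
\item They are linearly independent, and $k\gamma^2\le1+(k-1)\delta$.
\item If they are unit vectors, their Gram matrix $G$ has
$\det G\ge k^{-k}(\gamma^2/2)^{\lfloor k/2\rfloor}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\mathbb R^k$ let $x^\pm$ be its positive and negative parts and
$|x|:=x^++x^-$. Pairing with $\bw_*$ gives
$|x|^\top G|x|\ge\gamma^2\norm x_1^2$. The all-ones vector yields the inequality
in (i). Splitting the off-diagonal terms by sign gives
\[
 |x|^\top G|x|-x^\top Gx\le4\delta\norm{x^+}_1\norm{x^-}_1\le\delta\norm x_1^2,
 \qquad
 |x|^\top G|x|+x^\top Gx\le2\norm x^2+2\delta\norm x_1^2.
\]
So the eigenvalues $\lambda_1\le\dots\le\lambda_k$ of $G$ lie in
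$[\gamma^2/2,2]$, which completes (i). In (ii) the trace is $k$. With
$p:=\lfloor k/2\rfloor+1$ we get $k\le p\lambda_p+2(k-p)$, so $\lambda_p\ge1/k$.
Thus at most $\lfloor k/2\rfloor$ eigenvalues are below $1/k$.
\end{proof}

\subsection{Chains of bounded depth}

\begin{lemma}\label{lem:nested}
Let $s_1<\dots<s_j$ lie in $\Tp$ and let $s_j<t<\tau$. Suppose that
$S(s_{i+1},t)\le\delta S(s_i,t)$ for $i<j$, and that
$\ln(4\mu_{s_i})\le\delta S(s_i,t)$ for $i\le j$. Then
$\bar\bv(s_1,t),\ldots,\bar\bv(s_j,t),\bv_t$ have pairwise inner products at
most $2\delta$.
\end{lemma}

\begin{proof}
Put $s_{j+1}:=t$. For $s_{i+1}\le k\le t$, \eqref{eq:slack} gives
\[
 \ip{\bw_t-\bw_{s_i}}{\bv_k}\le\ln(4\mu_{s_i})+S(k,t)\le2\delta S(s_i,t).
\]
Every vector after the $i$th in the list is a convex combination of such
$\bv_k$.
\end{proof}

Call a pair $(m,\theta)$ \emph{admissible} if $m\ge2$ is an integer,
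$0<\theta\le\gamma^2/4$, and either $m\ge r$ or $(m+1)\gamma^2>1+2m\theta$. By
Lemma~\ref{lem:gram}(i), no $m+1$ vectors of $\mathcal C$ then have pairwise
inner products at most $2\theta$. Fix such a pair and put
$\sigma_*:=(4/\theta)\ln(1/\theta)$. Since $\theta\le1/4$, we have
$\ln(4\sigma)\le\theta\sigma$ for all $\sigma\ge\sigma_*$.

The \emph{chain} $a_0<a_1<\dots<a_j\le t$ of a step $t\in\Tp$ is defined as
follows. Set $a_0:=0$ and write $\sigma_i:=S(a_i,t)$. While
$\sigma_i\ge\sigma_*$, let $a_{i+1}$ be the first $a\in\Tp$ with $a\le t$ and
$S(a,t)\le\theta\sigma_i$; the step $t$ itself is always a candidate. The first
index $j$ with $\sigma_j<\sigma_*$ is the \emph{depth} of $t$. Since
$\mu_{a_i}\le\sigma_i$ for $i<j$, Lemma~\ref{lem:nested} applies to
$a_0,\ldots,a_{j-1}$ with $\delta=\theta$. Hence $j\le m-1$. The
\emph{signature} of $t$ is $(k_0,\ldots,k_{j-1})$, where
$k_i:=\lfloor\log_2\sigma_i\rfloor$.

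\begin{proposition}\label{prop:explicit}
At most $\lceil2\sigma_*\rceil\lceil2/\theta\rceil^{m-1}$ steps share a
signature. Consequently,
\[
 \tau\le\frac{4n}{\gamma^2}
 +11\ln^2(1/\theta)\Big(\frac3\theta\Big)^m
 \sum_{j=0}^{m-2}\frac{(\log_2\eta)^j}{j!}.
\]
\end{proposition}

\begin{proof}
Suppose all positive differences of a finite set $Y\subset\mathbb R$ lie in a
finite union of intervals $(x_i,y_i)$ with $x_i>0$. Then
$|Y|\le\prod_i\lceil y_i/x_i\rceil$. To see this, take the interval with the
largest $y_i$ and cut $Y$ into $\lceil y_i/x_i\rceil$ pieces of diameter at most
$x_i$. Differences within a piece avoid that interval, so induction applies.

Let $s<t$ be steps of $\Tp$ with a given signature, and consider the chain of
$t$. If $a_i\le s<a_{i+1}$, then
$S(s,t)\in(\theta\sigma_i,\sigma_i]\subset(\theta2^{k_i},2^{k_i+1})$. If
$s\ge a_j$, then $S(s,t)\in(1/2,\sigma_*)$. The first claim follows by taking
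for $Y$ the set of values $S(0,t)$.

In a nonempty signature $\sigma_0\in[\eta/2,2\eta\gamma^{-2}]$, so $k_0$ takes
at most $\log_2(16\gamma^{-2})$ values. The other entries, at most $m-2$ of
them, decrease strictly and lie in $[1,\log_2\eta]$. Including the empty
signature, there are at most
$\log_2(32\gamma^{-2})\sum_{j\le m-2}(\log_2\eta)^j/j!$ signatures. Now use
$\lceil2\sigma_*\rceil\le(9/\theta)\ln(1/\theta)$,
$\lceil2/\theta\rceil\le3/\theta$ and
$\log_2(32\gamma^{-2})\le\frac{11}3\ln(1/\theta)$, and add $|\Tm|$.
\end{proof}

The value $m=\min\{r,\lfloor\gamma^{-2}\rfloor\}$ is admissible with a $\theta$
depending only on $\gamma$. If $\gamma$ is not critical, then $m-2=\kappa$, and
Theorem~\ref{thm:upper}(ii) follows. Critical margins are treated in
Appendix~\ref{app:critical}.

\subsection{Counting chains}\label{sec:count}

Let $m\ge3$, and let $O_*(\cdot)$ hide factors of the form $C_m\gamma^{-C_m}$.
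Fix $0<\delta\le\theta/2$ with $1/\delta=O_*(1)$. Call $t\in\Tp$ \emph{generic}
if it has depth $m-1$ and
\[
 a_{m-1}=t,\qquad \sigma_{i+1}\le\delta\sigma_i\ \ (0\le i\le m-3),\qquad
 \sigma_{m-2}\ge\ln(4\eta)/\delta.
\]

\begin{lemma}\label{lem:generic}
All but $O_*(\Lambda^{m-3}\ln\Lambda)$ steps of $\Tp$ are generic.
\end{lemma}

The proof is in Appendix~\ref{app:generic}. For a generic step put
$\rho_i:=S(a_i,a_{i+1})=\sigma_i-\sigma_{i+1}$. Then
\begin{equation}
 \sigma_i\le2\rho_i,\qquad\sigma_{i+1}\le2\delta\rho_i,\qquad
 \ln(4\eta)\le2\delta\rho_i\qquad(0\le i\le m-2).\label{eq:generic}
\end{equation}
Also $\rho_0\in[\eta/2,2\eta\gamma^{-2}]$, and $\rho_i\in[1,\eta]$ for $i\ge1$.

Write $b^-$ for the predecessor of $b$ in $\Tp$. A pair $a<b$ in $\Tp$ is a
\emph{link} of \emph{length} $S(a,b)$ if $S(b^-,b)\ge\frac\theta2S(a,b)$. Each
pair $(a_i,a_{i+1})$ of a generic step is a link, because
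$S(a_{i+1}^-,t)>\theta\sigma_i$ while $S(a_{i+1},t)\le\theta\sigma_i/2$. Two
links $(a,b)$ and $(a,b')$ with $b<b'$ satisfy $S(a,b)\le(1-\theta/2)S(a,b')$.
Therefore
\begin{equation}
 \text{at most }1+\tfrac2\theta\ln\tfrac yx
 \text{ links from a given $a$ have length in }[x,y].\label{eq:links}
\end{equation}
Among generic steps there are thus $O(\theta^{-1}\ln(e/\gamma))$ choices of
$a_1$, and $O(\Lambda/\theta)$ choices of each later $a_{i+1}$ given $a_i$.

For the rest of the proof of Theorem~\ref{thm:upper}(i), take
\[
 m:=r,\qquad\theta:=\gamma^2/4,\qquad\delta:=\delta_r\gamma^{r+3},
\]
where $\delta_r\le1/64$ is a small constant fixed in Lemma~\ref{lem:weights}.
Call a link $(a,b)$ of length $\rho$ \emph{regular} if for each $k\in[a,\tau)$
with $S(a,k)\le2\rho$ there is $l\in[a,\tau)$ with $S(a,l)\le\delta\rho$ and
$\norm{\bv_k-\bv_l}\le\delta$. In words, every direction used at scale $\rho$
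has nearly appeared at a much smaller scale. Call a generic step \emph{good} if
$\sigma_1\le\eta/(2n)$ and its links $(a_i,a_{i+1})$ with $i\ge1$ are regular.

\begin{lemma}\label{lem:good}
All but $O_*(\Lambda^{r-3}\ln(2n))$ generic steps are good. If $t$ is good, then
every step in $[a_1,t]$ belongs to $\Tp$, and
\begin{equation}
 |\ip{\bw_k-\bw_{a_i}}{\bv_k}|\le5\delta\rho_i
 \qquad(0\le i\le r-2,\ \ \max\{a_1,a_i\}\le k\le t).\label{eq:orth}
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$. Each irregular link from $a$ has a witness $k$ for which no $l$ exists.
If two such links have lengths in ratio at least $2/\delta$, the directions
$\bv_k$ of their witnesses are more than $\delta$ apart. The unit ball in
dimension $r$ holds at most $(3/\delta)^r$ points with such pairwise distances.
So the lengths of the irregular links from $a$ are covered by $(3/\delta)^r$
intervals of the form $[x,2x/\delta]$, and by \eqref{eq:links} there are
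$O_*(1)$ such links. Next, $\sigma_1>\eta/(2n)$ forces
$\rho_1\in[\eta/(4n),\eta]$, which leaves $O_*(\ln(2n))$ choices of $a_2$ given
$a_1$. In either case one of the $r-2$ factors $\Lambda$ in the count of chains
disappears. This proves the first claim.

Let $t$ be good. Each $k\in[a_1,t)$ has $\mu_k\le\sigma_1\le\eta/(2n)$, so
$k\in\Tp$. The inner product in \eqref{eq:orth} is at most $2\delta\rho_i$ by
\eqref{eq:slack} and \eqref{eq:generic}. For $i=0$ it is nonnegative, since
$k\in\Tp$. For $i\ge1$, take $l$ from the definition of regularity. Then
\[
 \ip{\bw_k-\bw_{a_i}}{\bv_k}
 \ge\ip{\bw_k-\bw_{a_i}}{\bv_l}-2\delta\rho_i
 \ge\ip{\bw_k-\bw_l}{\bv_l}-3\delta\rho_i
 \ge-5\delta\rho_i,
\]
where the last step applies \eqref{eq:slack} with $(s,t)=(k,l)$.
\end{proof}

\subsection{Completing the proof of the coefficient bound}

Give a link $(a,b)$ the weight
\[
 \omega(a,b):=\frac{\norm{\bw_b-\bw_{b-1}}^2}{\norm{\bw_b-\bw_a}^2}.
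\]
Let $\mathcal L$ be the set of links that occur as $(a_i,a_{i+1})$, with
$i\ge1$, in the chain of some good step.

\begin{lemma}\label{lem:weights}
If $\delta_r$ is small enough, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $a$, $\sum_{b:(a,b)\in\mathcal L}\omega(a,b)\le2+4\Lambda$.
\item Every good step has
$\prod_{i=1}^{r-2}\omega(a_i,a_{i+1})\ge c_r\gamma^{2\lfloor(r-1)/2\rfloor}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V_b:=\sum_{a\le k<b}\norm{\bw_{k+1}-\bw_k}^2$, and let
$(a,b)\in\mathcal L$ have length $\rho$. Expanding the square gives
\[
 \norm{\bw_b-\bw_a}^2=V_b+2\sum_{a\le k<b}\mu_k\ip{\bw_k-\bw_a}{\bv_k}.
\]
By \eqref{eq:orth}, the last term has absolute value at most
$10\delta\rho^2\le\gamma^2\rho^2/2\le\norm{\bw_b-\bw_a}^2/2$. Hence
$\omega(a,b)\le2(V_b-V_{b-1})/V_b$ and $1\le\gamma^2\rho^2/2\le V_b\le\eta^2$.
The smallest $b$ contributes at most $2$. Each later $b$ contributes at most
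$2\ln(V_b/V_{b-1})$, and these terms sum to at most $4\Lambda$.

(ii) Let $t$ be good and write $\omega_i:=\omega(a_i,a_{i+1})$. Let $\be_i$ be
the unit vector along $\bw_{a_{i+1}}-\bw_{a_i}$ for $0\le i\le r-2$. Let $\bc_i$
be the unit vector along $\bv_{a_{i+1}-1}$ for $1\le i\le r-2$. Put
$\be_{r-1}=\bc_{r-1}:=\bv_t/\norm{\bv_t}$. We estimate the Gram determinant $D$
of $\bc_1,\ldots,\bc_{r-1}$ in two ways.

For $a_{i+1}\le k\le t$, \eqref{eq:orth} and \eqref{eq:generic} give
$|\ip{\bw_{a_{i+1}}-\bw_{a_i}}{\bv_k}|\le7\delta\rho_i$. For $j>i$, both $\be_j$
and $\bc_j$ are normalized convex combinations of such $\bv_k$. Therefore
\[
 |\ip{\be_i}{\be_j}|,\ |\ip{\be_i}{\bc_j}|\le7\delta\gamma^{-2}\qquad(i<j).
\]
Applying \eqref{eq:orth} with $k=a_{i+1}-1$ gives
$|\ip{\be_i}{\bc_i}-\sqrt{\omega_i}|\le5\delta\gamma^{-2}$ for $1\le i\le r-2$.
The span of the data has dimension at most $r$, so $\be_0,\ldots,\be_{r-1}$ lie
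within $O_r(\delta\gamma^{-2})$ of an orthonormal basis of it. Write the $\bc_j$
as columns in that basis. Up to entrywise errors $O_r(\delta\gamma^{-2})$, the
first row vanishes and the other rows form a triangular matrix with diagonal
$\sqrt{\omega_1},\ldots,\sqrt{\omega_{r-2}},1$. Thus
\begin{equation}
 D=\omega_1\cdots\omega_{r-2}+O_r(\delta_r\gamma^{r+1}).\label{eq:det}
\end{equation}

Next let $1\le i\le r-2$ and $s:=a_{i+1}-1$. Then $s\in\Tp$, so the definition
of a link gives $\mu_s\ge\theta\rho_i/2$. For $a_{i+1}\le k\le t$,
\eqref{eq:slack} and \eqref{eq:generic} give
\[
 \mu_s\ip{\bv_s}{\bv_k}\le\ip{\bw_k-\bw_s}{\bv_k}+\sigma_{i+1}\le4\delta\rho_i.
\]
So $\ip{\bc_i}{\bc_j}\le32\delta\gamma^{-4}\le\gamma^2/2$ for $i<j$, and
Lemma~\ref{lem:gram}(ii) yields
$D\ge r^{-r}(\gamma^2/2)^{\lfloor(r-1)/2\rfloor}$. For small $\delta_r$, the
error in \eqref{eq:det} is at most half of this lower bound.
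\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
A good step $t$ is determined by $(a_1,\ldots,a_{r-1})$, since $a_{r-1}=t$.
There are $O(\gamma^{-2}\ln(e/\gamma))$ choices of $a_1$. By
Lemma~\ref{lem:weights}(i), the products $\omega_1\cdots\omega_{r-2}$ of all
good steps sum to $O(\gamma^{-2}\ln(e/\gamma))\,(2+4\Lambda)^{r-2}$. Since
$2+2\lfloor(r-1)/2\rfloor=2\lceil r/2\rceil$, Lemma~\ref{lem:weights}(ii) bounds
the number of good steps by
$O_r(\gamma^{-2\lceil r/2\rceil}\ln(e/\gamma)\Lambda^{r-2})$.
Lemmas~\ref{lem:basic}, \ref{lem:generic} and~\ref{lem:good} count the remaining
steps.
\end{proof}

\subsection{Most stepsizes}\label{sec:most}

A long unstable phase requires a margin of moderate size at an early step. We
show that this is possible only on a small set of stepsizes.

We use the following inequality of \citet[p.~96]{beurling}, as stated by
\citet[inequality~(2.2)]{rippon}. Let $f$ be analytic in $|\zeta|<R$ with
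maximum modulus $M_f$. Let $0\le R_1<R_2<R$ and $0<b<M_f(R_1)$, and let $F$ be
the set of $x\in(R_1,R_2)$ with $\min_{|\zeta|=x}|f(\zeta)|\le b$. Then
\begin{equation}
 \ln\frac{M_f(R_2)}b>\frac12e^{\lm(F)/2}\ln\frac{M_f(R_1)}b.\label{eq:beurling}
\end{equation}

\begin{lemma}\label{lem:shrink}
Let $f$ be analytic in $|\zeta|<R$ with $f(0)=0$ and $|f|\le M$, where $M\ge e$.
Suppose $|f|\le b$ on a measurable set $E\subset(0,R)$, where $b\ge1$. Then
there is $R'\in(0,R]$ such that $|f|\le1/2$ in $|\zeta|<R'$ and
\[
 \lm\big(E\cap[R',R)\big)\le2\ln(2\ln M)+\ln(2eb).
\]
\end{lemma}

\begin{proof}
If $|f|\le eb$ on the whole disc, put $R_1:=R$. Otherwise choose $R_1<R$ with
$M_f(R_1)=eb$, and let $R_2\uparrow R$ in \eqref{eq:beurling}. In both cases
$\lm(E\cap(R_1,R))\le2\ln(2\ln M)$. The Schwarz lemma gives
$|f(\zeta)|\le eb|\zeta|/R_1$ for $|\zeta|<R_1$. Take $R':=R_1/(2eb)$.
\end{proof}

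\begin{proof}[Proof of Theorem~\ref{thm:most}]
Let $u_s\in\mathbb R^n$ be the vector of margins $u_{j,s}:=\ip{\bz_j}{\bw_s}$.
Then $u_0=0$ and $u_{s+1}=u_s+\eta A\,q(u_s)$, where $q$ acts entrywise and
$A_{ij}:=\ip{\bz_i}{\bz_j}/n$. The matrix $A$ has norm at most one on
$\ell_\infty$. Put $B:=(T+2)\ln(2H)$, and call a margin $u$ \emph{moderate} if
$1<|u|<B$.

\emph{A slow stepsize produces a moderate margin.} Let $\eta\in[1,H)$ have
$\tau(\eta)>T$. By Lemma~\ref{lem:basic}, some $s\le T$ has
$\mu_s\le2\eta\gamma^{-2}/(T+1)<\eta/(4n)$. At that step all $q_{j,s}<1/4$, so
all margins exceed $\ln3>1$. Since $L(\bw_s)>1/\eta$, some margin is below
$\ln\eta<B$, and it is moderate.

Let $t\in[1,T]$ be the first step with a moderate margin, and let $i$ be the
least index of such a margin. For $s<t$, label $(j,s)$ by $-$, $0$ or $+$
according as $u_{j,s}\le-B$, $|u_{j,s}|\le1$ or $u_{j,s}\ge B$. There are at
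most $nT3^{nT}$ possibilities for $t$, $i$ and the labels. Fix one, and let $E$
be the Borel set of the stepsizes under consideration that produce it. It
suffices to prove $\lm(E)\le5T\ln(T\ln H)$.

\emph{A model recursion.} Define $f_0:=0$ and
$f_{s+1}(\zeta):=f_s(\zeta)+\zeta A\,g_s(\zeta)$ for $s<t$, where
\[
 g_{j,s}:=1,\quad q(f_{j,s}),\quad0
 \qquad\text{for the labels }-,\ 0,\ +\text{ respectively}.
\]
For $\eta\in E$ let $\Delta_s:=\max\{\norm{f_s(\eta)-u_s}_\infty,e^{-B}\}$. On
the real line $q$ is $1$-Lipschitz, and $q(B)=1-q(-B)\le e^{-B}$. So
$\Delta_{s+1}\le2H\Delta_s$, and $\Delta_s\le(2H)^Te^{-B}\le1/4$ for $s\le t$.
Hence on $E$,
\begin{equation}
 |f_{j,s}|\le5/4\ \text{ if $(j,s)$ has label }0,
 \qquad 3/4\le|f_{i,t}|\le B+1.\label{eq:onE}
\end{equation}

\emph{Shrinking discs.} Call the pair $(i,t)$ and all pairs with label $0$
\emph{marked}. Put $D:=2\ln(2\ln(TH))+\ln(2e(B+1))$. We construct radii
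$H=R_0\ge R_1\ge\dots\ge R_t>0$ with two properties. In $|\zeta|<R_s$, the
function $f_s$ is analytic and its marked coordinates have modulus at most
$1/2$. For $s\ge1$, $\lm(E\cap[R_s,R_{s-1}))\le D$.

The case $s=0$ holds because $f_0=0$. Suppose $R_0,\ldots,R_{s-1}$ are chosen.
For complex $|u|\le1/2$ we have $\operatorname{Re}e^u>0$, so $q$ is analytic
there and $|q(u)|\le1$. Hence $g_0,\ldots,g_{s-1}$ are analytic in
$|\zeta|<R_{s-1}$ with entries of modulus at most one. In that disc $f_s$ is
therefore analytic, vanishes at $0$, and has entries of modulus at most $TH$. By
\eqref{eq:onE}, Lemma~\ref{lem:shrink} applies to each marked coordinate of
$f_s$ with $M=TH$ and $b=B+1$. Let $R_s$ be the smallest of the resulting radii,
or $R_{s-1}$ if no coordinate is marked.

Now $|f_{i,t}|\le1/2$ on $(0,R_t)$, so $E$ misses this interval by
\eqref{eq:onE}. Thus $\lm(E)\le TD$. Since $T\ge8$ and $H\ge e$, we have
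$2\ln(TH)\le T\ln H$ and $2e(B+1)\le(T\ln H)^3$. So $D\le5\ln(T\ln H)$.
\end{proof}

\section{Conclusion}

We determined the worst-case exponent of $\ln\eta$ in the transition time at
every margin, for large $n$, and the power of $1/\gamma$ in the leading
coefficient at every rank $r\ge3$. We also showed that this worst case is
confined to few stepsizes, so that a random constant stepsize needs only
$O(n/\gamma^2)$ steps. It is open whether the constant in
Theorem~\ref{thm:most} can be made polynomial in $n$ and $1/\gamma$.

\subsection*{AI use statement}
An AI system produced the proofs and the text of this paper.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

When one example dominates the gradient, a large GD step read backwards is close
to the orthogonal projection onto the hyperplane of that example. We build a
long sequence of such projections and then a dataset on which GD retraces it.
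Throughout the construction $\eta\to\infty$ with all other parameters fixed, and
$O(\cdot)$ may depend on them.

\subsection{A long sequence of projections}

Let $k\ge2$, let $\be_0,\ldots,\be_k$ now denote an orthonormal basis of
$\mathbb R^{k+1}$, and let
$\mathcal E:=\operatorname{span}\{\be_1,\ldots,\be_k\}$. Fix $\phi_1:=\pi/2$ and
$\phi_2,\ldots,\phi_k\in(0,\pi/2)$. Define unit vectors
\[
 \bb_1:=\be_1,\qquad
 \bb_j:=-\cos\phi_j\,\be_{j-1}+\sin\phi_j\,\be_j\quad(2\le j\le k).
\]
Then $\ip{\bb_j}{\bb_{j+1}}=-g_j$ with $g_j:=\sin\phi_j\cos\phi_{j+1}\in(0,1)$,
and all other distinct pairs are orthogonal. Let $\bh\in\mathcal E$ satisfy
$\ip{\bb_j}\bh=1$ for all $j$. Its coordinates obey
\begin{equation}
 h_1=1,\qquad h_j\sin\phi_j=1+h_{j-1}\cos\phi_j.\label{eq:h}
\end{equation}

Let $P_j\bp:=\bp-\ip{\bb_j}\bp\bb_j$. If the $j$th margin $\ip{\bb_j}\bp$ equals
$x$, we say that $P_j$ \emph{removes} $x$. It sets that margin to zero and adds
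$g_{j-1}x$ and $g_jx$ to the margins $j-1$ and $j+1$, where these exist. So
nonnegative margins stay nonnegative. Define words in the letters $1,\ldots,k$
by
\[
 W_1:=(1),\qquad
 W_j:=(\underbrace{j,W_{j-1},\ \ldots,\ j,W_{j-1}}_{M_j\text{ times}},\ j),
 \qquad
 M_j:=\Big\lfloor\frac{\Lambda}{8k\ln(1/\cos^2\phi_j)}\Big\rfloor.
\]
The word $W_j$ begins and ends with $j$, so consecutive letters differ by one.
The length $N$ of $W_k$ satisfies $M_2\cdots M_k\le N=O(\Lambda^{k-1})$. To apply
a word, apply its projections from left to right.

\begin{lemma}\label{lem:word}
Apply $W_k$ to $\sqrt\eta\,\bh$, with $\eta$ large. Each projection removes at
least $2\eta^{1/4}$. After each projection $P_j$, the point has norm
$O(\sqrt\eta)$ and all its margins except the $j$th are at least $2\eta^{1/4}$.
\end{lemma}

\begin{proof}
Put $A_1=B_1:=1$ and, for $j\ge2$,
\[
 \lambda_j:=g_{j-1}^2A_{j-1},\qquad A_j:=\sum_{l=0}^{M_j}\lambda_j^l,\qquad
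 B_j:=\lambda_j^{M_j}g_{j-1}B_{j-1}.
\]
By induction $\lambda_j\le\cos^2\phi_j$ and $A_j\le1/\sin^2\phi_j$, and both
converge to these bounds as $\eta\to\infty$.

Suppose $W_j$ is applied to a point with nonnegative margins whose $j$th margin
is $x$. We claim that its letters $j$ remove at least $A_jx$ in total, and that
each of its letters removes at least $B_jx$. This is clear for $j=1$. If a
letter $j$ removes $x'$, the following copy of $W_{j-1}$ starts with margin
$j-1$ at least $g_{j-1}x'$. By induction, each letter of that copy removes at
least $B_{j-1}g_{j-1}x'$, and the copy raises margin $j$ to at least
$\lambda_jx'$. The claim follows.

For large $\eta$ we have $\lambda_j\ge\cos^4\phi_j$, so
$\lambda_j^{M_j}\ge\eta^{-1/(4k)}$. Every removal is therefore at least
$B_k\sqrt\eta=\Omega(\eta^{1/4+1/(4k)})$. Consider a margin $i\ne j$ just after
$P_j$. If the letter $i$ has not occurred, this margin is at least $\sqrt\eta$.
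Otherwise the last letter $i$ was followed by $i\pm1$, which added a constant
multiple of its removal to margin $i$. Finally, projections do not increase the
norm.
\end{proof}

\subsection{Realizing the sequence by gradient descent}

Fix integers $J,R\ge1$ and a number $\beta\ge0$, and put $\bar\eta:=J\eta/n$.
The signed examples are:
\begin{itemize}[nosep]
\item $n_jJ$ copies of $\bb_j$, where $n_1=\dots=n_{k-1}:=1$ and $n_k:=6$;
\item $4J$ copies of a \emph{reset example} $\bb_*$, present only if $\beta>0$;
\item $n_0J$ copies of a \emph{setup example} $\bb_0$, where the real number
$n_0$ makes the total equal to $n$.
\end{itemize}
The reset example makes GD repeat the sequence $R$ times. We require
\begin{equation}
 \Delta:=\frac{k+9}{n_0}\le\frac12,\qquad\beta n_0\le\frac14,\qquad
 32\beta^2R\le1,\qquad R=1\text{ if }\beta=0.\label{eq:params}
\end{equation}

\emph{The ideal orbit.} Let $\bp:=\sqrt\eta\,\bh+2\bar\eta\,\bb_k$, and let
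$\bp'$ be its image under $W_k$. Since $W_k$ begins with $k$, the $N$ successive
images of $\bp$ are those of Lemma~\ref{lem:word}. List $\bp$ and these images,
and repeat the list $R$ times. Name the resulting $U:=R(N+1)$ points
$\hat\bp_U,\hat\bp_{U-1},\ldots,\hat\bp_1$, so that $\hat\bp_U=\bp$ and
$\hat\bp_1=\bp'$.

\emph{The corrected orbit.} Put $\bp_U:=\bp$ and proceed backwards. If
$\hat\bp_t$ starts a new copy of the list, set $\bp_t:=\bp_{t+1}+\bp-\bp'$. If
$\hat\bp_t$ was obtained as $P_j\hat\bp_{t+1}$, set
$\bp_t:=P_j\bp_{t+1}+u\bb_j$, where $u\in[0,\Lambda]$ solves
\begin{equation}
 u+n_j\bar\eta\,q(u)=\ip{\bb_j}{\bp_{t+1}}.\label{eq:ivt}
\end{equation}
Projections are nonexpansive, so
$\norm{\bp_t-\hat\bp_t}\le(U-t)\Lambda=O(\Lambda^k)$ for as long as the
construction runs. By Lemma~\ref{lem:word}, the right side of \eqref{eq:ivt} is
then at least $\eta^{1/4}$. It is also at most $n_j\bar\eta/2$, since it is
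$2\bar\eta+O(\sqrt\eta)$ at the first letter of $W_k$ and $O(\sqrt\eta)$
otherwise. The left side equals $n_j\bar\eta/2$ at $u=0$ and is at most
$\Lambda+1$ at $u=\Lambda$. So a solution always exists, and it satisfies
\begin{equation}
 \bp_{t+1}=\bp_t+n_j\bar\eta\,q(\ip{\bb_j}{\bp_t})\,\bb_j.\label{eq:onestep}
\end{equation}

\emph{The two special examples.} If $\beta>0$, define
\begin{equation}
 \bb_*:=\beta\be_0+\frac14\Big(\frac{\bp'-\bp}{\bar\eta}-\bb_{k-1}\Big)
 =\beta\be_0-\frac{2\bb_k+\bb_{k-1}}4+O(\eta^{-1/2}).\label{eq:reset}
\end{equation}
Let $\bb_0:=(1-\Delta)\be_0+\bb_0'$, where $\bb_0'\in\mathcal E$ is chosen so
that $\bw_1=\frac\eta{2n}\sum_i\bz_i$ has component $\bp_1$ in $\mathcal E$.
Since $\bp_1=O(\sqrt\eta)$, the vector $n_0\bb_0'$ is within $o(1)$ of a
combination of $\bb_1,\ldots,\bb_k$ whose coefficients have absolute sum at most
$k+8$. Hence, for large $\eta$,
\begin{equation}
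 \norm{\bb_0'}\le\Delta,\qquad|\ip{\bb_0'}\bh|\le\Delta.\label{eq:setup}
\end{equation}
As $\beta\le1/88$, all examples have norm at most one.

\begin{proposition}\label{prop:real}
Under \eqref{eq:params} and for large $\eta$, GD on this dataset satisfies
$L(\bw_U)>L(\bw_{U-1})$. In particular $\tau\ge U\ge RM_2\cdots M_k$.
\end{proposition}

\begin{proof}
Let $\widetilde\bw_t:=\bp_t+H_t\be_0$. Here
$H_1:=\bar\eta(n_0(1-\Delta)+4\beta)/2$, and $H_{t+1}-H_t$ is $4\beta\bar\eta$
if $\hat\bp_t=\bp$ and zero otherwise. Then $\widetilde\bw_1=\bw_1$, and
\eqref{eq:params} gives
$\beta H_t\le\beta\bar\eta(n_0/2+4\beta R)\le\bar\eta/4$.

We examine the margins at $\widetilde\bw_t$. Since $\norm{\bp_t}\le3\bar\eta$
and $n_0\ge22$, the margin of $\bb_0$ is always at least
$\bar\eta(n_0/8-3/2)\ge\bar\eta$.

Suppose $\hat\bp_t=P_j\hat\bp_{t+1}$. The margin of $\bb_*$, if present, is
$\beta H_t-O(\sqrt\eta)$. Together with Lemma~\ref{lem:word}, this shows that
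every example other than $\bb_j$ has margin at least $\eta^{1/4}$. The
contribution of $\bb_j$ to the GD step is the one in \eqref{eq:onestep}.

Suppose $\hat\bp_t=\bp$. The margin of $\bb_{k-1}$ is
$-2g_{k-1}\bar\eta+O(\sqrt\eta)$. The margin of $\bb_*$, if present, is
\[
 \beta H_t-\bar\eta(2-g_{k-1})/2+O(\sqrt\eta)\le-\bar\eta/4+O(\sqrt\eta).
\]
All other margins are at least $\eta^{1/4}$. If $t<U$, then $R>1$ and $\bb_*$ is
present. With both weights equal to one, these two examples contribute
$\bar\eta(\bb_{k-1}+4\bb_*)=\bp'-\bp+4\beta\bar\eta\,\be_0$.

In both cases, for $t<U$, the GD update of $\widetilde\bw_t$ is within
$\eta\exp(-\eta^{1/4})$ of $\widetilde\bw_{t+1}$. The GD map is
$(1+\eta)$-Lipschitz and $U=O(\Lambda^{k-1})$, so
\[
 \max_{1\le t\le U}\norm{\bw_t-\widetilde\bw_t}
 \le U(1+\eta)^U\eta\exp(-\eta^{1/4})\to0.
\]
All margins at $\widetilde\bw_{U-1}$ are nonnegative, so
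$L(\bw_{U-1})\le\ln2+o(1)$. The margin of $\bb_{k-1}$ at $\widetilde\bw_U$ tends
to $-\infty$, so $L(\bw_U)\to\infty$. The bound on $\tau$ follows from
\eqref{eq:stable}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (i).} Let $k:=r-1$ and $\psi:=4k^{3/2}\gamma$. Take $\sin\phi_j=\psi$
for even $j$ and $\cos\phi_j=\psi$ for odd $j\ge3$. Put
\[
 \beta:=4\gamma,\qquad R:=\lfloor\gamma^{-2}/512\rfloor,\qquad
 J:=\lfloor n/(3k+27)\rfloor\ge1.
\]
Then $n_0=n/J-(k+9)$ lies in $[2(k+9),5(k+9)]$. For small $\gamma_r$, the
conditions \eqref{eq:params} hold, $R\ge1$ and $\psi\le1/2$.

By \eqref{eq:h}, $h_j=h_{j-2}+2/\sqrt{1-\psi^2}$ for odd $j\ge3$. So $h_j\le2j$
for odd $j$ and $h_j\le2j/\psi$ for even $j$, whence
$\norm\bh\le2k^{3/2}/\psi=1/(2\gamma)$. The vector $\be_0+2\gamma\bh$ therefore
has norm at most $\sqrt2$. Its inner product is $2\gamma$ with each of
$\bb_1,\ldots,\bb_k$. It is $5\gamma/2+o(1)$ with $\bb_*$ by \eqref{eq:reset},
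and at least $1/2-\gamma\ge2\gamma$ with $\bb_0$ by \eqref{eq:setup}. Thus
Assumption~\ref{ass} holds.

The $\lfloor k/2\rfloor$ even indices have $M_j=\Omega_r(\Lambda\gamma^{-2})$.
The $\lfloor r/2\rfloor-1$ odd indices $j\ge3$ have
$M_j=\Omega_r(\Lambda/\ln(1/\gamma))$. Since $R=\Omega(\gamma^{-2})$ and
$2+2\lfloor k/2\rfloor=2\lceil r/2\rceil$, Proposition~\ref{prop:real} gives the
bound.

\emph{Part (ii).} If $\kappa=0$, the claim holds because
$L(\bw_0)=\ln2>1/\eta$. Otherwise let $k:=\kappa+1$, so that $k+1\le r$ and
$k+1<\gamma^{-2}$. Take $\beta=0$ and $R=J=1$, so that $n_0=n-k-5$. By
\eqref{eq:setup}, the direction of $\be_0+\bh$ separates the data with margin at
least $(1-2\Delta)/\sqrt{1+\norm\bh^2}$. By \eqref{eq:h}, $\norm\bh^2\to k$ as
all $\phi_j\to\pi/2$. Fix angles with $1+\norm\bh^2<\gamma^{-2}$. For all large
$n$, the margin is then at least $\gamma$ and \eqref{eq:params} holds.
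Proposition~\ref{prop:real} gives $\tau\ge M_2\cdots M_k\ge c\Lambda^\kappa$.
Since $k<\gamma^{-2}$, both $c$ and the threshold on $n$ can be taken to depend
only on $\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Apply Theorem~\ref{thm:most} with $H=e^W/\epsilon$. The event $\tau(\eta)>T$ has
probability at most $K\ln(T\ln H)/W$. Outside this event, \eqref{eq:stable}
gives $L(\bw_t)\le1/\eta\le\epsilon$ for all $t\ge T$. \qed

\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Put $\sigma':=2\sigma_*(1+e^{\sigma_*})/\theta$, so that $\ln\sigma'=O_*(1)$.
Discard a step $t\in\Tp$ if its depth is below $m-1$, if
$\sigma_{i+1}>\delta\sigma_i$ for some $i\le m-3$, or if
$\sigma_{m-2}<\sigma'+\ln(4\eta)/\delta$. In each case one of the entries
$k_1,\ldots,k_{m-2}$ of the signature is absent or, given the earlier entries,
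takes only $O_*(\ln\Lambda)$ values. By Proposition~\ref{prop:explicit} and the
count of signatures in its proof, this discards $O_*(\Lambda^{m-3}\ln\Lambda)$
steps. Discard also the $O_*(1)$ steps with $t\ge\tau-2\sigma_*-1$.

It remains to show that every other step has $a_{m-1}=t$. Suppose instead that
$a:=a_{m-1}<t$, and recall that $S(a,t)<\sigma_*$. Let $t'>t$ be the first step
with $S(a,t')\ge\sigma_*$. Coefficients exceed $1/2$ before $\tau$, so
$t'<\tau$. Since $t'-2\ge a$, we have $\mu_{t'-2}<\sigma_*$. The function
$\ln q$ is $1$-Lipschitz and step $k$ moves each margin by at most $\mu_k$, so
$\mu_{k+1}\le\mu_ke^{\mu_k}$. Therefore
\[
 \sigma_*\le S(a,t')\le\sigma_*(1+e^{\sigma_*})\le\theta\sigma_{m-2}/2.
\]
For $i\le m-3$ this gives
$S(a_{i+1},t')\le\sigma_{i+1}+S(a,t')\le\theta\sigma_i$. Thus
$S(a_{i+1},t')\le\theta S(a_i,t')$ for all $i\le m-2$. Applied to
$a_0,\ldots,a_{m-1}$ and $t'$, Lemma~\ref{lem:nested} produces $m+1$ vectors of
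$\mathcal C$ with pairwise inner products at most $2\theta$. This contradicts
admissibility. \qed

\subsection{Critical margins}\label{app:critical}

Let $m:=\gamma^{-2}\ge3$ be an integer with $m\le r$, so that $\kappa=m-3$. The
pair $(m,\theta)$ with $\theta:=1/(4m^2)$ is admissible. Take
$\delta:=\theta/2$ in the definition of generic steps. Constants below depend
only on $m$. By Lemmas~\ref{lem:basic} and~\ref{lem:generic}, it suffices to
show that there are $O(\Lambda^{m-3}\ln\Lambda)$ generic steps.

For a generic step put $\rho_{m-1}:=1$ and
$X:=\min_{0\le i\le m-2}\rho_i/\rho_{i+1}\in[2,\eta]$. Sort the generic steps
into $O(\ln\Lambda)$ classes by the condition $G\le X<G^2$, where
$G\in\{2,2^2,2^4,2^8,\ldots\}$. We show that each class has $O(\Lambda^{m-3})$
members.

\emph{Members with a common last starting point are far apart.} Let $s<t$ lie in
one class and have the same $a:=a_{m-2}$. The chain of $t$ satisfies
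$\sigma_{i+1}\le2\sigma_i/G$ and
$\ln(4\sigma_i)\le2\sqrt{\sigma_i}\le2G^{-1/2}\sigma_i$ for $i\le m-2$. So
Lemma~\ref{lem:nested} gives $m$ vectors of $\mathcal C$, one of them
$\bar\bv(a,t)$, with pairwise inner products at most $4G^{-1/2}$. Their sum has
squared norm at least $m^2\gamma^2=m$. Hence
\begin{equation}
 1-\norm{\bar\bv(a,t)}^2\le4m^2G^{-1/2}.\label{eq:rigid}
\end{equation}

Let $I$ be the set of $k\in[s,t)$ with $S(s,k)\le S(a,s)/4$. Since $(a,t)$ is a
link and $s\le t^-$,
\[
 \sum_{k\in I}\mu_k\ge\min\{S(s,t),\,S(a,s)/4\}\ge\theta S(a,s)/2.
\]
For $k\in I$, \eqref{eq:slack} and $S(a,s)\ge\sigma_*$ give
$\ip{\bw_s-\bw_a}{\bv_k}\le\ln(4\mu_a)+S(s,k)\le S(a,s)/2$. All terms of the
following sum are nonnegative, and keeping those with $k\in I$ and $l<s$ yields
\[
 1-\norm{\bar\bv(a,t)}^2
 =\sum_{a\le k,l<t}\frac{\mu_k\mu_l\,(1-\ip{\bv_k}{\bv_l})}{S(a,t)^2}
 \ge\frac\theta4\Big(\frac{S(a,s)}{S(a,t)}\Big)^2.
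\]
With \eqref{eq:rigid} we obtain $S(a,t)/S(a,s)=\Omega(G^{1/4})$. Consequently,
given $a_{m-2}$, the class has $O(1+\ln(y/x)/\ln G)$ members with
$\rho_{m-2}\in[x,y]$. For bounded $G$ this count follows directly from
\eqref{eq:links}.

\emph{Counting a class.} Suppose the minimum defining $X$ is attained at some
$i\le m-4$. Then $\rho_{i+1}\in[\rho_i/G^2,\rho_i]$, so \eqref{eq:links} leaves
$O(\Lambda^{m-4}\ln G)$ choices of $(a_1,\ldots,a_{m-2})$. Each is shared by
$O(\Lambda/\ln G)$ members. If the minimum is attained at $i=m-3$ or $i=m-2$,
there are $O(\Lambda^{m-3})$ choices of $(a_1,\ldots,a_{m-2})$. Each confines
$\rho_{m-2}$ to an interval $[x,G^2x]$ and is therefore shared by $O(1)$
members. In all cases the class has $O(\Lambda^{m-3})$ members, which completes
the proof of Theorem~\ref{thm:upper}(ii). \qed

\end{document}
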